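# The Noise Threshold for Efficient Plane-Wave Detection in Random Surveys, under a Lattice Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study plane-wave detection when the arrival times and slopes at many arrays depend linearly on $d$ unknown parameters, with Gaussian random coefficients. The data consist of $M$ samples in white noise, where $M$ is polynomial in $d$. Up to powers of $d$, output least squares tolerates a noise-to-signal amplitude ratio of $M^{1/2}$, and a convex form of differential semblance tolerates $M^{1/4}$. Assuming that learning with errors is hard, we show that no polynomial-time method does better than the best of differential semblance, low-pass filtering, and picking arrivals array by array, again up to powers of $d$. So when low frequencies are weak and the arrays are numerous, the exponent $1/4$ is optimal. We obtain the same gap for the wave equation in smooth one-dimensional media. For periodic signals with a large enough spread of delays, the error of differential semblance is optimal among efficient estimators up to a constant factor.

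## 0 Introduction

This paper asks how much random noise a computationally feasible method of waveform inversion can withstand. Our model is the plane-wave detection problem of Symes [1993], with the scalar slope replaced by a vector. Each of $N$ linear arrays, called *stations*, records

$$z_j(x,t)=u\big(t+T\langle a_j,s\rangle+\langle b_j,s\rangle x\big)+\text{noise},\qquad |x|\le X,\ |t|\le T .$$

Time is measured in pulse lengths. The unknown $s\in\mathbb R^d$ describes the medium. The known vectors $a_j,b_j$, called the *survey*, give the linearized dependence of arrival time and slope on $s$. For instance, $s$ may list the slowness anomalies of $d$ layers whose thicknesses and dips vary from station to station. There are about $M=NXT$ samples. The noise is white, and $e$ denotes its amplitude relative to the signal.

Symes required an estimator to be exact on consistent data, stable, and computable by local optimization. For one slope and weak noise he showed that output least squares fails these requirements and that differential semblance meets them. He left strong noise aside, but reported that 160% incoherent noise barely moved the differential semblance estimate. Two questions remain. How much incoherent noise does the method tolerate? Could a better reformulation tolerate as much as least squares, while still avoiding a global search?

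To cover all reformulations at once, we relax the third requirement to *efficiency*, meaning polynomial cost. Let the $a_j,b_j$ be independent standard Gaussian vectors, let $|s|=1$, and let $u$ have exactly $m$ vanishing moments. The Ricker wavelet has $m=2$. Set

$$e_*^2=\max\Big\{M^{1/2},\ \frac{M}{T^{2m+1}},\ XT\Big\}.$$

Our main results hold as $d\to\infty$, under the size conditions (A2) of Section 1:

- (i) If $e^2\le M/d^2$, least squares by exhaustive search finds $s$ to within $C/T$ (Theorem 1.1).
- (ii) If $e^2\le e_*^2/d^2$, an efficient estimator is consistent. The three terms of $e_*^2$ belong to differential semblance, low-pass filtering and picking, respectively (Corollary 2.2, Proposition 2.4).
- (iii) If $e^2\ge d^{m+4}e_*^2$ and learning with errors is hard, no efficient algorithm can distinguish the data from pure noise, or estimate $s$ better than the guess $0$ (Theorem 3.2).

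The powers of $d$ are arbitrarily small powers of $M$ when $M$ is a high power of $d$. If $XT\le M^{1/2}\le T^{2m+1}$, then $e_*=M^{1/4}$ and differential semblance attains the optimal exponent. Between $M^{1/4}$ and $M^{1/2}$ the data determine the medium, but no choice of objective function, model extension or continuation strategy recovers it at polynomial cost. The lower bound holds even if $u$ is known, whereas differential semblance does not need $u$.

Corollary 3.3 gives surveys for which the two thresholds differ by an arbitrarily small power of the number of unknowns. Section 4 treats periodic signals, where the bounds match up to a constant in weak noise as well as strong. It also establishes the gap for exact solutions of the wave equation.

The lower bounds are conditional and concern random surveys. They rule out methods that work for general surveys, but do not show that a particular deterministic geometry is hard. We have not optimized the powers of $d$.

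Stolk and Symes [2003] singled out differential semblance among objectives quadratic in the data, by its smoothness. Symes, Chen and Minkoff [2022] analysed noise in an extended formulation for a single trace. The threshold effects of Weiss and Weinstein [1983] for a single delay are statistical rather than computational. The fourth-root gain of incoherent stacking is familiar in signal processing (e.g. Brady and Creighton [2000]). We know of no earlier proof that it limits all efficient methods of waveform inversion.

Our reduction builds on the continuous learning-with-errors problem of Bruna et al. [2021], from which Song, Zadik and Bruna [2021] deduced that periodic ridge functions are hard to learn. We take the Gaussian sampling step from Gupte, Vafa and Vaikuntanathan [2022]. Rejection sampling was used in a related reduction by Diakonikolas et al. [2022]. Polynomial gaps in related regression models were proved for restricted classes of algorithms by Damian et al. [2024] and Diakonikolas et al. [2025].

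The difficulty here is that a transient pulse has no period. We periodize its likelihood ratio over a lattice chosen at random for each station. On average the false copies of the pulse merge into a smooth background, whose size accounts for the first two terms of $e_*^2$.

Throughout, $\|\cdot\|$ is the $L^2$ norm and $|\cdot|$ the Euclidean norm. Positive constants $c,C$ may depend on $u$, on fixed cutoff functions and on fixed exponents. A quantity is *negligible* if it is $O(d^{-\kappa})$ for every $\kappa$.

## 1 Output Least Squares in Strong Noise

We first state the model precisely, and then show that the data determine $s$ until $e$ is nearly $M^{1/2}$. Unless we say otherwise, we assume:

**(A1)** $u$ is a fixed real Schwartz function with $\|u\|=1$, and $u=v^{(m)}$ for a Schwartz function $v$ with $\int v\ne0$.

**(A2)** $d\to\infty$, with $N\ge d^3$, $T\ge d$, $1\le X\le T/4$ and $e\ge1$. Both $M=NXT$ and $e$ are bounded by a fixed power of $d$.

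On $Q=[-X,X]\times[-T,T]$ put $\phi_y(x,t)=u(t+Ty_1+y_2x)$ for $y\in\mathbb R^2$. The records are

$$z_j=\phi_{y^j(s)}+\nu W_j,\qquad y^j(s)=(\langle a_j,s\rangle,\langle b_j,s\rangle),\qquad \nu=e/\sqrt T, \tag{1.1}$$

where the $W_j$ are independent standard white noises. A signal inside the window has energy about $2X$. The noise, averaged over unit cells, has energy about $4Xe^2$. This explains the normalization of $e$.

The survey is *Gaussian* if the $a_j,b_j$ are independent $N(0,I_d)$ vectors. An estimator $\hat s$ is *consistent* if $|\hat s-s|\to0$ in probability.

An algorithm is *efficient* if it is a family of randomized circuits of size $d^{O(1)}$. It reads the survey and the averages of the records over a grid of its choice with $d^{O(1)}$ cells, to $d^{O(1)}$ digits. The estimators below use only inner products of the records with smooth functions, and these can be approximated to any inverse-polynomial accuracy from such averages.

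Let $r(\tau)=\int|u(t)u(t+\tau)|\,dt$. This function is even, integrable, at most $1$, and tends to $0$ at infinity. With $\Delta=y-y'$,

$$\|\phi_y\|^2\le2X,\qquad \|\phi_y-\phi_{y'}\|\le CT\sqrt X\,|\Delta|,\qquad |\langle\phi_y,\phi_{y'}\rangle|\le\int_{-X}^X r(T\Delta_1+x\Delta_2)\,dx. \tag{1.2}$$

Call a station *live* if $|y_1|\le1/4$ and $|y_2|\le1$. At a live station $|Ty_1+y_2x|\le T/2$, so $\|\phi_y\|^2\ge X$ for large $T$.

Let $\Gamma$ be an $M^{-2}$-dense subset of the unit sphere with $\log|\Gamma|\le Cd\log d$. After dropping a term independent of the model, the least squares objective is

$$I[s']=\sum_j\Big(\|\phi_{y^j(s')}\|^2-2\langle z_j,\phi_{y^j(s')}\rangle\Big).$$

**Theorem 1.1** *Suppose that the survey is Gaussian, $|s|=1$ and $e^2\le M/d^2$. With probability tending to one, every minimizer of $I$ over $\Gamma$ lies within $C/T$ of $s$.*

*Proof.* By (1.2), moving $s$ to the nearest point of $\Gamma$ changes the law of the data by at most $CT\sqrt M\,M^{-2}=o(1)$ in total variation. So assume $s\in\Gamma$.

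Fix $s'\in\Gamma$ and put $\Delta=y^j(s)-y^j(s')$. The variable $T\Delta_1+x\Delta_2$ is Gaussian with standard deviation at least $T|s-s'|$. Hence

$$\mathbb E\,|\langle\phi_{y^j(s)},\phi_{y^j(s')}\rangle|\le \frac{CX}{T|s-s'|}.$$

A station is live with probability at least $c$. So if $T|s-s'|$ exceeds a large constant, the independent variables $\|\phi_{y^j(s)}-\phi_{y^j(s')}\|^2\in[0,8X]$ have mean at least $cX$. By Hoeffding's inequality their sum $\Sigma$ is at least $cNX/2$, except with probability $\exp(-c'N)$.

Given the survey, $I[s']-I[s]$ is Gaussian with mean $\Sigma$ and variance $4\nu^2\Sigma$. It is nonpositive with probability at most $\exp(-\Sigma/8\nu^2)\le\exp(-c'M/e^2)$. Both $N$ and $M/e^2$ are at least $d^2$, so a union bound over $\Gamma$ completes the proof. q.e.d.

## 2 Differential Semblance in Strong Noise

We use the "two step" form of differential semblance, which Symes [1993, Section 2] credits to Hua Song. Removing a trial slope $p$ from a record gives the $x$-dependent waveform $z(x,t-px)$. Its $x$-derivative is a shifted copy of $(\partial_x-p\,\partial_t)z$, and one minimizes the mean square of this quantity. In strong noise we make two changes: we smooth the records, and we subtract the expected contribution of the noise.

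Fix a real $K\in C_0^\infty((-\frac12,\frac12)^2)$ whose Fourier transform is everywhere positive. An autocorrelation multiplied by a Gaussian will do. Let $Q'$ be $Q$ with a margin of width $\frac12$ removed, and define

$$J[s']=\sum_j\Big\{\big\|(\partial_x-\langle b_j,s'\rangle\partial_t)(K*z_j)\big\|^2_{L^2(Q')}-\nu^2|Q'|\,\big\|(\partial_x-\langle b_j,s'\rangle\partial_t)K\big\|^2\Big\}.$$

This is a quadratic polynomial in $s'$. It involves the noise level but not the waveform. The next theorem applies to deterministic surveys and does not need (A2).

**Theorem 2.1** *Let $T\to\infty$, $1\le X\le T/4$, $e>0$ and $|s|\le1$. Suppose that*

$$\max_j|b_j|^2\le Cd,\qquad \sum_jb_jb_j^T\le CN\,I_d,\qquad \sum_{j\ \mathrm{live}}b_jb_j^T\ge cN\,I_d. \tag{2.1}$$

*Put $\varepsilon=(e+e^2)\sqrt{d/M}$, and suppose that $\varepsilon\log^2M\to0$. Then $J$ is strictly convex with probability tending to one, and its minimizer satisfies*

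$$\mathbb P\big(|\hat s-s|>R\varepsilon\big)\le C/R^2+o(1)\qquad(R>0).$$

*Proof.* Put $p_j=\langle b_j,s\rangle$ and expand

$$J[s+w]-J[s]=-2\sum_jf_j\langle b_j,w\rangle+\sum_jh_j\langle b_j,w\rangle^2 .$$

Here $f_j$ is the inner product of $(\partial_x-p_j\partial_t)K*z_j$ with $\partial_tK*z_j$, and $h_j=\|\partial_tK*z_j\|^2$, each with its pure-noise mean removed.

Since $\partial_x-p_j\partial_t$ annihilates the signal, $\mathbb Ef_j=0$. Also $\mathbb Eh_j=\|\partial_tK*\phi_{y^j}\|^2_{L^2(Q')}\ge0$. The smoothed signal is a plane wave whose waveform $u_p$ satisfies $\hat u_p(\omega)=\hat K(p\omega,\omega)\hat u(\omega)$. The set $\{u_p':|p|\le1\}$ is compact in $L^2(\mathbb R)$ and does not contain $0$. Hence $\mathbb Eh_j\ge cX$ at live stations.

Convolution with $\partial_xK$ or $\partial_tK$, as a map $L^2(Q)\to L^2(Q')$, has operator norm at most $C$ and squared Hilbert–Schmidt norm at most $CXT$. Separating the terms linear and quadratic in $W_j$ gives

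$$\operatorname{Var}h_j\le CV,\qquad \operatorname{Var}f_j\le C(1+p_j^2)V,\qquad V:=\nu^2X+\nu^4XT .$$

Note that $Vd/(NX^2)\le\varepsilon^2$. By (2.1),

$$\mathbb E\Big|\sum_jf_jb_j\Big|^2\le CVdN\le C(NX\varepsilon)^2. \tag{2.2}$$

Let $H=\sum h_jb_jb_j^T$, so that $\mathbb EH\ge cNX\,I_d$. For independent centered symmetric $d\times d$ matrices $Z_j$, Tropp [2016] gives, in operator norm,

$$\Big(\mathbb E\big\|\textstyle\sum Z_j\big\|^2\Big)^{1/2}\le C\Big(\log 2d\,\big\|\sum\mathbb EZ_j^2\big\|\Big)^{1/2}+C\log 2d\,\Big(\mathbb E\max_j\|Z_j\|^2\Big)^{1/2}.$$

Take $Z_j=(h_j-\mathbb Eh_j)b_jb_j^T$. Each $h_j-\mathbb Eh_j$ is a Gaussian polynomial of degree two, so its $L^q$ norm is at most $Cq\sqrt V$. Thus $\mathbb E\max_j|h_j-\mathbb Eh_j|^2\le CV\log^22N$. Since (2.1) forces $N\ge d$,

$$\mathbb E\|H-\mathbb EH\|\le C\sqrt{VdN}\,\log^2M\le CNX\varepsilon\log^2M=o(NX).$$

So $H\ge\frac12cNX\,I_d$ with probability tending to one. On that event $\hat s-s=H^{-1}\sum f_jb_j$, and Chebyshev's inequality with (2.2) gives the estimate. q.e.d.

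*Remark.* For arbitrary noise, Symes [1993, Theorem 2.10] bounds the slope error by a multiple of $e$. For white noise the bound above gains the factor $\sqrt{d/M}$, and it remains informative for $e\gg1$. This agrees with the insensitivity seen in his experiment.

**Corollary 2.2** *For a Gaussian survey and $|s|\le1$, the minimizer of $J$ is consistent if $e^2\le M^{1/2}/d$.*

*Proof.* We have $\mathbb E[1_{\rm live}\,bb^T]\ge cI_d$. By Bernstein's inequality, outside an event of negligible probability, every entry of the two sums in (2.1) is within $\sqrt N\log d$ of its mean, and $\max|b_j|^2\le2d$. Since $d\sqrt N\log d=o(N)$, (2.1) holds. Finally $\varepsilon\le2d^{-1/2}$. q.e.d.

The other two terms of $e_*^2$ are attained by means of a classical averaging device (Brillinger [1982]).

**Lemma 2.3** *Let the survey be Gaussian and $|s|=1$. Let $Y_j=Y(z_j)$, where $\mathbb E[Yy_1]\ge\theta>0$ and $\mathbb E[Y^2\mid y]\le\Lambda$ for all $y$. If $d\Lambda/(N\theta^2)\to0$, then the direction of $\sum Y_ja_j$ is a consistent estimator of $s$.*

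*Proof.* The vector $a_j-y^j_1s$ is centered and independent of $(y^j,z_j)$. So $N^{-1}\sum Y_ja_j$ has mean $\mathbb E[Yy_1]\,s$ and total variance at most $d\Lambda/N$. q.e.d.

**Proposition 2.4** *For a Gaussian survey, $|s|=1$ and known $u$, there is an efficient consistent estimator if (a) $e^2\le M/(d^2T^{2m+1})$, or if (b) $e^2\le XT/d^2$.*

*Proof.* (a) *Low-pass filtering.* Let $t_0\in(0,1)$ be smaller than every positive zero of the $(m+1)$st derivative of the standard normal density. Choose a nonzero $\psi\ge0$ in $C_0^\infty(0,t_0)$, and put $Y=\pm\langle z,\psi(t/T)\rangle$. Integrating by parts $m$ times gives

$$\mathbb E[Y^2\mid y]\le C(X^2T^{-2m}+\nu^2XT).$$

Let $\gamma_x$ be the centered normal density of variance $1+x^2/T^2$. Gaussian integration by parts gives

$$\mathbb E[y_1\phi_y(x,t)]=T^{-m-1}\int v(t')\,\gamma_x^{(m+1)}\Big(\frac{t-t'}T\Big)dt'=T^{-m-1}\Big[\gamma_x^{(m+1)}(t/T)\int v+O(1/T)\Big].$$

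On $(0,t_0)$ the function $\gamma_x^{(m+1)}$ has one sign, the same for all $x$. For the right choice of $\pm$ we get $\theta=cXT^{-m}$. Then $d\Lambda/(N\theta^2)\le C(d/N+de^2T^{2m+1}/M)\to0$.

(b) *Picking.* Take a grid of mesh $T^{-2}$ in the box $[\frac18,\frac14]\times[-1,1]$. Put $Y=1$ if $\langle z,\phi_w\rangle\ge X/2$ for some grid point $w$, and $Y=0$ otherwise. Outside an event of probability $o(1)$, independent of $y$, the noise contributes at most $C\nu\sqrt{X\log d}=o(X)$ to all these inner products.

In that case (1.2) shows that $Y=1$ whenever $y$ lies in the box. Conversely, $Y=1$ implies $\int r(T\Delta_1+x\Delta_2)\,dx\ge X/4$ for some $\Delta=y-w$. Then $|T\Delta_1+x\Delta_2|\le C$ on a set of length at least $X/8$. This bounds $X|\Delta_2|$, hence $T|\Delta_1|$, and so $y_1>0$. Thus $\mathbb E[Yy_1]\ge c$, and the lemma applies with $\Lambda=1$. q.e.d.

## 3 The Limit of Efficient Detection

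We now show that these three methods together are essentially optimal. The *advantage* of a test is the absolute difference between its acceptance probabilities under two hypotheses. Our hypothesis is the hardness of learning with errors, in the following form.

**Assumption L.** Fix any $\kappa>0$, and let $S$ be uniform on $\{\pm1\}^d$. Draw $d^\kappa$ pairs

$$(\alpha,\ \beta=\langle\alpha,S\rangle+\xi \bmod 1),$$

where the $\alpha$ are uniform on $(\mathbb R/\mathbb Z)^d$, the $\xi$ are $N(0,d^{-2\kappa})$, and all are independent. Every efficient test between these pairs and independent uniform pairs has advantage $o(1)$.

Regev [2009] introduced the problem over $\mathbb Z/q$. He showed that solving it, for polynomial $q$ and Gaussian errors of width at least twice the square root of the dimension, gives a quantum algorithm approximating the length of the shortest vector of an arbitrary lattice within a polynomial factor. Brakerski et al. [2013] gave a classical reduction. They also showed that the secret may be binary, at the cost of a factor $O(\log q)$ in dimension and a polynomial factor in the noise.

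The form above follows from the binary one. Take the modulus and the inverse noise rate to be much higher powers of $d$ than $d^\kappa$. Spread each sample uniformly over its grid cell and add $\xi$, which masks the other errors.

We state the reduction for a general forward map, so that it can be applied to the wave equation later. Let $y\mapsto\mu_y$ map $\mathbb R^2$ into $L^2$ of a rectangle or an interval, and let $B=\{|y|<2\log d\}$. Define

$$E=\sup_{B}\|\mu_y\|^2,\qquad \ell_k=\sup_\psi\Big\|\int\psi(y)\mu_y\,dy\Big\|,\qquad \Omega=\int_B\int_B\langle\mu_y,\mu_{y'}\rangle^2dy\,dy' .$$

The second supremum is over $\psi\in C_0^\infty(B)$ whose derivatives of orders $0,\dots,k$ are bounded by $1$.

**Theorem 3.1** *Assume L. Let $z_j=\mu_{y^j(s)}+W_j$ for $j\le N\le d^{O(1)}$, with a Gaussian survey and $s=S/\sqrt d$, where $S$ is uniform on $\{\pm1\}^d$. Suppose that $\mu$ is Lipschitz on $B$ with constant $d^{O(1)}$, and that for some fixed $k$*

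$$E\le d^{-3},\qquad N\ell_k^2\le d^{-k-3},\qquad N\Omega\le d^{-3}. \tag{3.1}$$

*Then:*

*(a) every efficient test between these data and $z_j=W_j$ has advantage $o(1)$, even if it is told one prescribed coordinate of $S$;*

*(b) every efficient estimator satisfies $\mathbb E|\hat s-s|^2\ge1-o(1)$, and none is consistent.*

*Remark.* Each condition in (3.1) excludes one method of Section 2. The first says that a single record is too weak to pick. The second says that too little signal survives averaging over the arrival time. The third says that quadratic statistics, such as semblance, cannot see the signal.

*Proof.* We turn two pairs $(\alpha,\beta)$ into one station. Uniform pairs will yield pure noise, and pairs with secret $S$ will yield data from the model $s=S/\sqrt d$.

*Step 1: likelihood ratios.* Normalize the cell averages read by the algorithm so that pure noise has the standard Gaussian law $P_0$. Let $\bar\mu_y$ be the corresponding projection of $\mu_y$. A record with signal $\mu_y$ has density $L_y(z)=\exp(\langle\bar\mu_y,z\rangle-|\bar\mu_y|^2/2)$ with respect to $P_0$. For $y,y'\in B$, one-dimensional Gaussian integrals give

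$$\|L_y-L_{y'}\|_{L^1(P_0)}\le\|\mu_y-\mu_{y'}\|,\qquad \|L_y-1\|_{L^q(P_0)}\le C_q\sqrt E. \tag{3.2}$$

Moreover, for $\psi\in C_0^\infty(B)$,

$$\begin{aligned}\Big\|\int\psi(y)(L_y-1)\,dy\Big\|^2_{L^2(P_0)}&\le\iint\psi(y)\psi(y')\big(\exp\langle\mu_y,\mu_{y'}\rangle-1\big)\,dy\,dy'\\ &\le\Big\|\int\psi\,\mu_y\,dy\Big\|^2+\Omega\sup|\psi|^2 .\end{aligned}\tag{3.3}$$

The first line is an equality for the likelihood ratio of the whole record, and $L_y$ is a conditional expectation of that ratio. The second line uses $|\exp\tau-1-\tau|\le\tau^2$ for $|\tau|\le1$.

*Step 2: periodization.* Identify $\mathbb R^2$ with $\mathbb C$ and put $\delta=1/(\sqrt d\log d)$. Choose $\chi\in C_0^\infty(B)$ with $0\le\chi\le1$, equal to $1$ for $|y|\le\log d$, and with derivatives bounded uniformly in $d$. Set $F_y=\chi(y)(L_y-1)$. For $w\in\mathbb C$ and $\delta<|\zeta|<2\delta$ define

$$G_{w,\zeta}=\sum_{n\in\mathbb Z[i]}F_{w+n\zeta}-|\zeta|^{-2}\int F_y\,dy .$$

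This function of $z$ has $P_0$-mean zero. It is periodic in $w$ under the lattice $\zeta\mathbb Z[i]$, and its average over a period cell is zero for every $z$.

At most $Cd\log^4d$ terms of the sum are nonzero. By (3.1) and (3.2),

$$\|G_{w,\zeta}\|_{L^q(P_0)}\le C_q\,d^{-1/2}\log^4d, \tag{3.4}$$

and $w\mapsto G_{w,\zeta}$ is Lipschitz into $L^1(P_0)$ with constant $d^{O(1)}$.

Let $\tilde G$ be $G$ truncated to $[-1,1]$. Since $|G-\tilde G|\le|G|^q$ for every $q\ge1$, (3.4) shows that $\|G-\tilde G\|_{L^1(P_0)}$ is negligible. Draw $z$ from $P_0$ and accept it with probability $(1+\tilde G(z))/2$, making at most $d$ attempts. The output has density $1+G_{w,\zeta}$, up to a negligible error in total variation.

*Step 3: construction of a station.* Combine two pairs as real and imaginary parts, to get $\alpha\in(\mathbb C/\mathbb Z[i])^d$ and $\beta\in\mathbb C/\mathbb Z[i]$. Fix a smooth probability density $\rho$ with compact support in $1<|\zeta|<2$, and draw $\zeta$ with density $\delta^{-2}\rho(\zeta/\delta)$. For $l=1,\dots,d$, draw $A_l$ from the coset

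$$\sqrt d\,\zeta\,(\alpha_l+\mathbb Z[i])$$

with probabilities proportional to $\exp(-|A_l|^2/2)$.

The cosets have spacing $h\le2/\log d$. By Poisson summation, the sum of $(h^2/2\pi)\exp(-|A_l|^2/2)$ over any coset is $1+O(\exp(-2\pi^2/h^2))$. Since $\alpha$ is uniform, $A$ is a standard Gaussian vector in $\mathbb R^{2d}$ independent of $\zeta$, up to a negligible error.

Output $a=\operatorname{Re}A$, $b=\operatorname{Im}A$, and a record $z$ drawn as in Step 2 with $w=\zeta\beta$. Discard $\zeta$.

If the pairs are uniform, then given $A$ and $\zeta$ the point $w$ is uniform on a period cell. So $G$ averages to zero, and the output is a Gaussian station with pure noise, up to a negligible error.

*Step 4: averaging over the lattice.* Now fix $S$ and suppose that $\beta=\sum_l\alpha_lS_l+\xi$. Put $y=\langle a,s\rangle+i\langle b,s\rangle=\sum_l A_lS_l/\sqrt d$. Then

$$w\equiv y+\zeta\xi\pmod{\zeta\mathbb Z[i]}.$$

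If $\kappa$ is large enough, replacing $w$ by $y$ costs $o(1/N)$ in total variation. Averaging over $\zeta$, we find that $z$ has conditional density $1+F_y+g_y$, up to an error of the same order, where

$$g_y=\delta^{-2}\int\Theta\Big(\frac{y'-y}\delta\Big)F_{y'}\,dy',\qquad \Theta(\eta)=\sum_{n\ne0}|n|^{-2}\rho(\eta/n)-\int|\zeta|^{-2}\rho(\zeta)\,d\zeta .$$

The term $n=0$ has produced $F_y$, and everything else is in $g_y$.

In the sum defining $\Theta$, only $O(|\eta|^2)$ terms are nonzero, and each has $|n|\ge\max(1,|\eta|/2)$. Hence $\Theta$ and all its derivatives are bounded on $\mathbb C$. Apply (3.3) with $\psi(y')=\delta^{-2}\Theta((y'-y)/\delta)\chi(y')$. By (3.1), uniformly in $y$,

$$\|g_y\|^2_{L^2(P_0)}\le C\big(\delta^{-4-2k}\ell_k^2+\delta^{-4}\Omega\big)\le\frac{C(\log d)^{2k+4}}{dN}=o(1/N). \tag{3.5}$$

*Step 5: comparison with the model.* The event $|y|>\log d$ has negligible probability. Off this event, $1+F_y=L_y$. Replacing $L_y+g_y$ by its positive part cannot increase its distance from the output law.

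The quantity $\big(\sqrt{(L_y+g_y)_+}-\sqrt{L_y}\big)^2$ is at most $2g_y^2$ where $L_y\ge\frac12$, and at most $|g_y|$ everywhere. Its $P_0$-integral is therefore at most

$$3\|g_y\|^2_{L^2(P_0)}+P_0(L_y<\tfrac12).$$

The first term is $o(1/N)$ by (3.5), and the second is negligible by (3.2). Squared Hellinger distance is bounded by $L^1$ distance, so the earlier errors also contribute $o(1/N)$.

Thus one simulated station and one true station have squared Hellinger distance $o(1/N)$, uniformly in $S$. Given $S$ the stations are independent, and squared Hellinger distance is subadditive over products. The two laws of all $N$ stations therefore differ by $o(1)$ in total variation.

*Step 6: conclusion.* The construction is efficient. The circuit stores $\bar\mu_y$ and $\chi(y)$ on a grid in $B$ of inverse-polynomial mesh. By (3.2), using the nearest stored values changes $G$ by $o(1/N)$ in $L^1(P_0)$, and it turns the integral into a finite sum. The rest is arithmetic and sampling in one or two dimensions. With polynomially many guard digits, rounding alters the digits read by the algorithm with probability $o(1)$.

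A test violating (a) would therefore contradict Assumption L. To supply the coordinate $S_l$, start from pairs in dimension $d-1$. Choose $S_l$ and the entries $\alpha_l$ at random, and add $\alpha_lS_l$ to each $\beta$. Uniform pairs remain uniform and independent of $S_l$.

For (b), truncate each $\sqrt d\,\hat s_l$ to $[-1,1]$, which can only reduce the error. The test that accepts with probability $(1+\sqrt d\,\hat s_lS_l)/2$ accepts pure noise with probability $\frac12$. Applying (a) to the worst coordinate gives $\max_l|\mathbb E\sqrt d\,\hat s_lS_l|\to0$. Hence $\mathbb E\langle\hat s,s\rangle\to0$ and $\mathbb E|\hat s-s|^2\ge1-o(1)$. The truncated error is bounded, so it cannot tend to zero in probability. q.e.d.

**Theorem 3.2** *Assume L, (A1) and (A2). Conclusions (a) and (b) of Theorem 3.1 hold for the plane-wave model (1.1), with a Gaussian survey, whenever*

$$e^2\ge d^4\max\Big\{M^{1/2},\ \frac{d^mM}{T^{2m+1}},\ XT\Big\}.$$

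*Proof.* Take $\mu_y=\phi_y/\nu$ and $k=m$. By (1.2), $\mu$ has a polynomial Lipschitz constant, and $E\le2XT/e^2\le2d^{-4}$.

For admissible $\psi$, integrating by parts in $y_1$ gives, at each point of $Q$,

$$\Big|\int\psi(y)\phi_y\,dy\Big|=T^{-m}\Big|\int\partial_1^m\psi(y)\,v(t+Ty_1+y_2x)\,dy\Big|\le CT^{-m-1}\log d .$$

Hence

$$N\ell_m^2\le \frac{CM\log^2d}{e^2T^{2m+1}}\le Cd^{-m-4}\log^2d .$$

Finally, square the last inequality in (1.2) and integrate over $\Delta_1\in\mathbb R$. This gives

$$\Omega\le\frac{|B|}{\nu^4T}\int_{-X}^X\int_{-X}^X\int_{|\Delta_2|\le4\log d}(r*r)\big((x-x')\Delta_2\big)\,d\Delta_2\,dx\,dx' .$$

The inner integral is at most $C\min(\log d,|x-x'|^{-1})$, so the triple integral is at most $CX\log d$. Therefore $N\Omega\le CM\log^3d/e^4\le Cd^{-8}\log^3d$. So (3.1) holds for large $d$. q.e.d.

The power of $d$ separating Theorems 2.1 and 3.2 comes from the number of parameters seen by one station. It need not grow with the total number of unknowns.

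Consider $Z\le d^{O(1)}$ zones, each with its own $d$ unknowns and $N$ stations. Give each zone an independent Gaussian survey, multiplied by $\sqrt Z$ and supported on its own coordinates. There are then $D=Zd$ unknowns and $M'=ZM$ samples.

**Corollary 3.3** *Suppose that $XT\le M^{1/2}\le T^{2m+1}$ and that $s$ is uniform on $\{\pm D^{-1/2}\}^D$. Differential semblance is consistent if*

$$e\le (M'/D)^{1/4}/\log^2M' .$$

*Under Assumption L, no efficient estimator is consistent if $e\ge d^{m+3}(M'/D)^{1/4}$.*

*Proof.* In each zone (2.1) fails with negligible probability, so it holds for the whole survey with probability tending to one. Theorem 2.1 gives the first statement. For the second, note that $M'/D=M/d$, so Theorem 3.2 applies to each zone. Since the other zones can be simulated, the argument of Step 6 applies to every coordinate. q.e.d.

Taking $Z$ to be a high power of $d$ makes the ratio of these two thresholds an arbitrarily small power of $D$.

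## 4 Periodic Signals and the Wave Equation

Symes treats periodic as well as transient signals. In the periodic case the bounds can be matched up to a constant. In place of (A1) and (A2), let $u\not\equiv0$ be smooth, $1$-periodic and of mean zero, and let

$$z_j(x,t)=u\big(t+\lambda\langle a_j,s\rangle+\langle b_j,s\rangle x\big)+eW_j,\qquad |x|\le1,\ t\in\mathbb R/\mathbb Z,$$

with a Gaussian survey and $N\ge d^3$. Suppose that $N$, $\lambda$ and $1/e$ are bounded by a fixed power of $d$, so that weak noise is allowed. Define $J$ as before, with $\nu=e$ and no margin in $t$.

**Theorem 4.1** *Let $\varepsilon=(e+e^2)\sqrt{d/N}$. Suppose that $\varepsilon\log^2d\to0$ and $\lambda\ge d\sqrt N/e$.*

*(a) For every $|s|\le1$, the minimizer of $J$ satisfies $\mathbb P(|\hat s-s|>R\varepsilon)\le C/R^2+o(1)$.*

*(b) Assume L. There is $c>0$ such that, for every efficient estimator and all large $d$, some $|s|\le1$ has $\mathbb P(|\hat s-s|\ge c\varepsilon)\ge1/8$.*

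*Proof.* The proofs of Theorem 2.1 and Corollary 2.2 give (a), with $X=T=1$ and with "live" meaning $|\langle b_j,s\rangle|\le1$.

For (b), let $s=\theta+\tau S$, where $\theta$ is uniform on $\{\pm h\}^d$, $S$ is uniform on $\{\pm1\}^d$, and

$$h=c_0(e+e^2)/\sqrt N,\qquad \tau=(\log d)/\lambda .$$

Then $\tau=o(h)$ and $|s|\le1$. Replacing the slopes $\langle b_j,s\rangle$ by $\langle b_j,\theta\rangle$ changes the law of the data by at most $C\tau\sqrt{dN}/e=o(1)$.

The reduction chooses $\theta$ itself. Given a pair $(\alpha,\beta)$, it draws $a_l$ from $(\alpha_l+\mathbb Z)/\log d$ with Gaussian weights, and draws $b$ afresh. As in Step 3, $a$ is Gaussian up to a negligible error. Also $\lambda\tau\langle a,S\rangle\equiv\langle\alpha,S\rangle$ mod $1$. The reduction outputs the record

$$u\big(t+\lambda\langle a,\theta\rangle+\beta+\langle b,\theta\rangle x\big)+eW .$$

For large $\kappa$, pairs with secret $S$ reproduce the model up to $o(1)$. Uniform pairs give records with independent uniform time shifts. By Assumption L, an efficient estimator guesses the sign of a random coordinate of $\theta$ equally well in the two cases, up to $o(1)$.

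Let $P_p$ be the law of a record with slope $p$ and uniform shift. We claim that $P_p$ and $P_{p'}$ have squared Hellinger distance at most $C(p-p')^2/(e+e^2)^2$. For $e\le1$ this follows by conditioning on the shift.

For $e\ge1$, let $\mu_p$ be the shifted signal divided by $e$, and let $\mathbb E$ average over the shift. Then $\mathbb E\mu_p=0$, so by Jensen's inequality the density $L_p$ of $P_p$ relative to pure noise is at least $c$. The squared Hellinger distance is therefore at most a constant times

$$\|L_p-L_{p'}\|^2=\sum_{n\ge2}\frac{\|\mathbb E(\mu_p^{\otimes n}-\mu_{p'}^{\otimes n})\|^2}{n!}\le\sum_{n\ge2}\frac{n^2}{n!}\Big(\frac C{e^2}\Big)^{n}(p-p')^2\le\frac{C(p-p')^2}{e^4}.$$

This proves the claim.

Changing the sign of $\theta_l$ changes the $j$th slope by $2hb_{jl}$. With uniform shifts, the two laws of the data thus have squared Hellinger distance at most $Cc_0^2$. For small $c_0$, every sign is then guessed wrongly with probability at least $1/4$.

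So in the true model the expected fraction of wrong signs is at least $1/4-o(1)$. With probability at least $1/8$ that fraction is at least $1/8$. Each wrong sign gives $|\hat s_l-s_l|\ge h/2$, and (b) follows. q.e.d.

*Remark.* The obstruction in (b) is computational. The proof of Theorem 1.1, with a sufficiently fine net of the unit ball, shows that least squares has error $O(1/\lambda)$, which is $O(\varepsilon d^{-3/2})$. One uses that two signals have expected inner product at most $2\|u\|^2\exp(-2\pi^2\lambda^2|s-s'|^2)$.

We return to transient pulses, and show that the gap survives when the kinematic model is replaced by the wave equation. Assume (A1) and (A2) with $X=1$, so that $M=NT$. Fix $\chi_0\in C_0^\infty(0,1)$ with integral $1$, and put $L=dT$. In the $j$th experiment the pulse $u(t-x)$ is incident from the left on the medium

$$n(x)^2U_{tt}=U_{xx},\qquad n(x)=1-\frac yd\,\chi_0(x/L),\qquad y=\langle a_j,s\rangle,$$

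with independent standard Gaussian $a_j$. Write the transmitted wave as $\phi_y(t-x)$. The record is $z_j=\phi_y+\nu W_j$ on $[-T,T]$, with $\nu=e/\sqrt T$.

Fix $\eta_0>0$ so that $n\ge\frac12$ when $|y|\le\eta_0d$. On the negligible event $|y|>\eta_0d$, set $\phi_y=0$. The media are smooth and, with high probability, uniformly within $o(1)$ of a constant.

**Theorem 4.2** *Suppose that $T\le M^{1/2}\le T^{2m+1}$ and $|s|=1$.*

*(a) If $e^2\le M/d^2$, least squares over $\Gamma$ has error at most $C/T$ with probability tending to one.*

*(b) If $e^2\le M^{1/2}/d$, an efficient estimator is consistent.*

*(c) If $e^2\ge d^{m+5}M^{1/2}$ and Assumption L holds, the conclusions of Theorem 3.1 hold.*

*Proof.* We have $\hat\phi_y(\omega)=\mathcal T(\omega L,y/d)\,\hat u(\omega)$, where $\mathcal T(q,\eta)$ is the transmission coefficient of

$$w''+q^2(1-\eta\chi_0)^2w=0 .$$

Conservation of flux gives $|\mathcal T|\le1$. In the variables $(w,w'/q)$, the energy estimate bounds the fundamental matrix on $[0,1]$ uniformly in $q$. By Duhamel's formula its $\eta$-derivative is $O(|q|)$. Since $1/\mathcal T$ is a bounded linear combination of its entries, $|\partial_\eta\mathcal T|\le C|q|$. Hence $\|\phi_y-\phi_{y'}\|\le CT|y-y'|$ for $|y|,|y'|\le\eta_0d$.

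The Liouville–Green expansion (Olver [1974], Ch. 10) gives

$$\mathcal T(q,\eta)=\exp(iq\eta)\Big(1+\sum_{l=1}^{m}c_l(\eta)q^{-l}\Big)+O(|q|^{-m-1}), \tag{4.1}$$

uniformly for $|q|\ge1$ and $|\eta|\le\eta_0$. The $c_l$ are smooth, since they come from integrating transport equations whose coefficients are smooth in $\eta$. In particular, for $|y|\le\eta_0d$,

$$\|\phi_y-u(\cdot+Ty)\|^2\le C\int\min(1,|\omega L|^{-2})\,d\omega\le C/L. \tag{4.2}$$

By (4.2), the expected squared distances in the proof of Theorem 1.1 change by $o(1)$. That proof gives (a).

A single trace has no slope, so for (b) we use its envelope (cf. Wu, Luo and Wu [2014]). Fix a real $K_0\in C_0^\infty(-\frac12,\frac12)$ with positive Fourier transform, and a nonzero $\psi\ge0$ in $C_0^\infty(0,\frac12)$. Let $Y$ be $\int\psi(-t/T)(K_0*z)^2dt$ minus its pure-noise mean. By (4.2),

$$\mathbb E[Y\mid y]=\|K_0*u\|^2\psi(y)+o(1)$$

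uniformly in $y$, so $\mathbb E[Yy]\ge c$. The variance computation of Theorem 2.1 gives $\mathbb E[Y^2\mid y]\le C(1+e^4/T)$. Since $d/N+de^4/M\to0$, Lemma 2.3 applies.

For (c), use Theorem 3.1 with $\mu=\phi_{y_1}/\nu$ and $k=m+1$. We have $E\le T/e^2\le d^{-5}$. By (4.2),

$$\langle\phi_y,\phi_{y'}\rangle^2\le2\,r(T(y-y'))^2+C/L,$$

so $N\Omega\le CM\log^4d/e^4\le d^{-3}$. Integrating (4.1) by parts $m+1$ times in $y_1$ gives, for admissible $\psi$,

$$\Big|\int\psi(y)\,\mathcal T(\omega L,y_1/d)\,dy\Big|\le C\log^2d\,\min(1,|\omega T|^{-m-1}).$$

Since $|\hat u(\omega)|\le C|\omega|^m$, Plancherel's theorem yields

$$N\ell_{m+1}^2\le\frac{CM\log^4d}{e^2T^{2m+1}}\le Cd^{-m-5}\log^4d .$$

So (3.1) holds for large $d$. q.e.d.
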